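# Minimum Toll Booths: A Subpolynomial Approximation for One Origin and Near-Linear Hardness for Two Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the min-toll-booth problem, which asks for tolls that induce a given flow in a network with $m$ arcs and whose support has minimum weight. For every $\varepsilon>0$, we prove that the problem is NP-hard to approximate within $m^{1-\varepsilon}$. This holds for two commodities of homogeneous players, unit weights, affine latencies and a socially optimal flow. The exponent is best possible. In contrast, if the players are homogeneous and share one origin, we give a deterministic polynomial-time algorithm with ratio $2^{O(\sqrt{\log m\log\log m})}=m^{o(1)}$. The ratio does not depend on the magnitudes of the latencies or weights. The algorithm also applies to minimum length-bounded cuts.

## 1 Introduction

Road pricing can steer selfish drivers towards an efficient traffic pattern. Every tolled road needs equipment, however, so a planner would like to toll few roads. Harks, Schäfer and Sieg [14] proved the first approximability bounds for this problem, and these bounds leave a wide gap. In this paper we determine the best exponent of $m$ in the approximation ratio for homogeneous players. It is $0$ for one commodity and, unless $\mathsf P=\mathsf{NP}$, it is $1$ for two.

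**Network Routing Games.** Let $G=(V,A)$ be a directed network with $n$ vertices and $m$ arcs, where parallel arcs are allowed. Each commodity $i$ routes a given demand from an origin $s_i$ to a destination $t_i$. An arc $a$ with load $f_a$ has latency $\ell_a(f_a)\ge0$. A flow is *optimal* if it minimizes $\sum_a f_a\ell_a(f_a)$.

**Network Toll Problems.** Under tolls $\tau\ge0$, commodity $i$ perceives the arc costs $\ell_a(f_a)+\gamma_i\tau_a$, where $\gamma_i>0$. The players are *homogeneous* if all $\gamma_i$ equal $1$. The tolls *induce* $f$ if each commodity uses only paths that are shortest for its costs. For affine latencies, $f$ is optimal iff the marginal cost tolls $f_a\ell'_a(f_a)$ induce it.

In the *min-toll-booth problem (MTB)* we are given $f$ and weights $w\ge 0$. We seek $f$-inducing tolls that minimize the weight of $\{a:\tau_a>0\}$. We assume that such tolls exist and that all data, including the values $\ell_a(f_a)$, are rational.

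**Our Results.**

1. For every $\varepsilon>0$, MTB is NP-hard to approximate within $m^{1-\varepsilon}$ (Theorem 1). This holds with two homogeneous commodities, unit weights, affine latencies and an optimal flow $f$. Ratio $m$ is easy to achieve. The bound in [14] is $2^{\Omega(\log^{1-\varepsilon}n)}$. It needs unboundedly many commodities, concerns arbitrary prescribed flows, and assumes $\mathsf{NP}\not\subseteq\mathsf{ZPP}$.

2. For homogeneous players with a common origin, MTB has a deterministic polynomial-time $2^{O(\sqrt{\log m\log\log m})}$-approximation (Theorem 2 and Corollary 1). The guarantee in [14] covers all instances, but it grows with the largest toll in an optimal solution. We obtain the same ratio for length-bounded cuts with arbitrary lengths and capacities.

Our algorithm solves very large linear programs and is not meant to be practical. We leave open whether one origin admits a polylogarithmic ratio.

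**Related Work.** Hearn and Ramana [15] introduced MTB, and Bai et al. [3] proved it NP-hard. Harks et al. [14] showed that a single-commodity special case is equivalent to the length-bounded cut problem, and hence hard to approximate within $1.1377$. Basu et al. [5] proved the same bound for optimal flows and solved the series-parallel case. They asked for approximation algorithms and for stronger multi-commodity hardness.

For length-bounded edge cuts with unit lengths, Baier et al. [4] gave an $O(n^{2/3})$-approximation; see also Kolman [16]. Lee [17] excluded constant ratios under the Unique Games Conjecture, a proof of which has recently been announced [20]. Bérczi et al. [6] studied the parameterized complexity of the negative-cycle problem that we use.

Our hardness proof passes through minimum satisfying assignments of monotone circuits, studied in [1, 9]. It draws on self-composition [1], on Umans's use of dispersers to create gaps [23], and on Marx's use of hashing in monotone circuits [19].

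Our algorithm rounds a Sherali–Adams relaxation [21] of constant level inside the round-or-cut framework [7]. It uses region growing [10, 18] and scaling by the minimum cycle mean [11]. The form of the ratio comes from balancing the recursion depth against the loss per level, as in [2].

## 2 Path-Raising and Negative Cycles

Following [14], we work with the *min-support path-raising problem (MSPR)*. Its input consists of arc costs $c\ge0$, weights $w\ge0$, and designated $s_i,t_i$-paths for each commodity. Offsets $\alpha\ge0$ are *feasible* if the designated paths of each commodity $i$ are shortest for $c+\gamma_i\alpha$. The weight of the support of $\alpha$ is to be minimized. MTB is the case where $c_a=\ell_a(f_a)$ and the designated paths are those carrying flow.

Let $\bar A_i$ be the set of arcs on designated paths of commodity $i$. For an arc $a=uv$ and a function $y$ on the vertices, write $\Delta_a y=y(v)-y(u)$.

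**Proposition 1** ([14, Proposition 1]). *Offsets $\alpha\ge0$ are feasible iff for every $i$ there are labels $\delta_i:V\to\mathbb R$ with $\Delta_a\delta_i\le c_a+\gamma_i\alpha_a$ for all arcs $a$, and with equality on $\bar A_i$.*

Linear programming therefore finds the least $w_0$ such that some feasible offsets use only arcs of weight at most $w_0$. These offsets are an $m$-approximation.

**Common Origins.** In the *negative-cycle deletion problem (NCD)*, a digraph has rational arc costs of either sign and weights in $[0,\infty]$. We seek a minimum-weight arc set whose deletion leaves no negative cycle. We assume that a solution of finite weight exists.

**Proposition 2.** *MSPR with a common origin and all $\gamma_i=1$ reduces to NCD on at most $2m$ arcs, preserving approximation ratios.*

*Proof.* Keep all arcs with their costs and weights. For each $uv\in\bigcup_i\bar A_i$, add an arc $vu$ of cost $-c_{uv}$ and infinite weight.

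Let $\alpha$ be feasible. Let $\delta$ be the distance from the origin for $c+\alpha$, with a common large value on unreachable vertices. Then $\Delta_a\delta$ is at most the cost of $a$ for every added arc and every arc outside the support of $\alpha$. So deleting the support leaves no negative cycle.

Conversely, let $F$ be a solution of finite weight. Then there are labels $\delta$ such that $\Delta_a\delta$ is at most the cost of $a$ for all $a\notin F$. The added arcs force $\Delta_a\delta\ge c_a$ on $\bigcup_i\bar A_i$. By Proposition 1, the offsets $\alpha_a=\max\{0,\Delta_a\delta-c_a\}$ are feasible. Their support lies in $F$. □

## 3 Hardness and Inapproximability

We first construct a gap for monotone circuits and then simulate these circuits with two commodities.

**Monotone Circuits.** A *circuit* has input gates, AND gates with one or two children, and OR gates with two children. Every gate has at most two parents and is reachable from the output gate. A *certificate* is a set of gates that contains the output, all children of its AND gates, and at least one child of each of its OR gates.

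We use the following theorem of Guruswami, Umans and Vadhan [13, Theorem 3.3]. Let $P$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, and let $h,r$ be positive integers. For a polynomial $f$ of degree less than $N$ and $y\in\mathbb F_q$, put
$$\Gamma_y(f)=\big((f^{h^j}\bmod P)(y)\big)_{0\le j<r}\in\mathbb F_q^r .$$
Then every set $L$ of at most $h^r$ such polynomials satisfies
$$|\{(y,\Gamma_y(f)): y\in\mathbb F_q,\ f\in L\}|\ \ge\ \big(q-(N-1)(h-1)r\big)\,|L|. \tag{1}$$
If $q$ and $h$ are powers of two, each $\Gamma_y$ is additive, as observed in [8]. In that case $P$ can be found in deterministic polynomial time [22].

**Lemma 1.** *Fix an integer $r\ge4$. Given a number $M$ in unary and a circuit with at most $M^{r+4}$ gates, it is NP-hard to distinguish the following cases.*

- *(Yes) The circuit has a certificate with at most $M^3$ gates.*
- *(No) Every satisfying assignment has at least $M^r$ true inputs.*

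*Proof.* We reduce from exact cover by 3-sets on $N=3T$ elements, with $N$ large. View subsets of the ground set as polynomials over $\mathbb F_2$ of degree less than $N$. Let $\mathcal V$ be the family of triples and $u$ the whole ground set. An exact cover exists iff $u$ is a sum of $T$ members of $\mathcal V$.

Choose powers of two $h\in[N^r,2N^r)$ and $q\in[Nhr,2Nhr)$. Let $\mathbb K$ be the smallest field of characteristic two with more than $TN(h^r|\mathcal V|+1)^2$ elements.

*The base circuit.* The inputs are $X_i(y,\xi)$ for $1\le i\le T$, $y\in\mathbb F_q$ and $\xi\in\mathbb F_q^r$. There are $Tq^{r+1}\le h^{r+3}$ of them. For $z,\alpha\in\mathbb K$, let $G_0^z(\alpha,y,\xi)$ be true iff $\alpha=0$ and $\xi=0$. Define
$$H_i^z(\alpha,y,\xi)=X_i(y,\xi)\wedge\bigvee_{v\in\mathcal V}G_{i-1}^z\big(\alpha+v(z),\,y,\,\xi+\Gamma_y(v)\big),$$
$$G_i^z(\alpha,y,\xi)=H_i^z(\alpha,y,\xi)\wedge\bigwedge_{y'}\bigvee_{\xi'}H_i^z(\alpha,y',\xi').$$
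The output is $\bigwedge_{z}G_T^z(u(z),0,\Gamma_0(u))$.

Given an assignment, let $L_i$ be the set of all $f$ such that $X_i(y,\Gamma_y(f))$ is true for every $y$. Put $R_0=\{0\}$ and $R_i=(R_{i-1}+\mathcal V)\cap L_i$. By induction, $G_i^z(f(z),y,\Gamma_y(f))$ is true for all $f\in R_i$ and all $y,z$.

If an exact cover has partial sums $f_1,\dots,f_T$, we can therefore satisfy the circuit by setting the $Tq\le h^2$ inputs $X_i(y,\Gamma_y(f_i))$ to true.

Conversely, take a satisfying assignment with fewer than $h^r$ true inputs. By (1), $|L_i|<h^r$ for every $i$. Distinct polynomials agree at fewer than $N$ points. Hence there is $z\in\mathbb K$ such that evaluation at $z$ is injective on $(R_{i-1}+\mathcal V)\cup\{u\}$ for every $i$.

We claim that, for this $z$, the gate $G_i^z(\alpha,y,\xi)$ is true only if $(\alpha,\xi)=(f(z),\Gamma_y(f))$ for some $f\in R_i$. By induction, a true gate $H_i^z(\alpha,y,\xi)$ has this form for some $f\in R_{i-1}+\mathcal V$, and $X_i(y,\Gamma_y(f))$ is true. The value $\alpha$ determines $f$. So the conjunction over $y'$ forces $f\in L_i$, which proves the claim. Applied to the output, the claim gives $u\in R_T$. Thus an exact cover exists.

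Now remove constants and unused gates, and bound fan-in and fan-out using binary trees. (If the output becomes constantly false, the instance has no exact cover and is already decided.) The resulting circuit has at most $h^d$ gates, for a constant $d$ depending on $r$.

*Composition.* Replace each input by the output of a fresh copy of the base circuit, and continue until there are $d$ levels of copies. Put $M=h^d$. There are at most $M^{r+3}$ copies, each with at most $M$ gates.

If an exact cover exists, there is a certificate that uses at most $h^2$ inputs of each copy that it enters. It enters at most $M^2$ copies. Otherwise, every satisfied copy has at least $h^r$ true inputs, so at least $M^r$ inputs on the last level are true. □

**Theorem 1.** *For every $\varepsilon>0$, MTB is NP-hard to approximate within $m^{1-\varepsilon}$. This holds for acyclic networks with two commodities, homogeneous players, unit weights and strictly increasing affine latencies, where $f$ is an optimal flow that uses every arc.*

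*Proof.* Take a circuit from Lemma 1. The network has vertices $s_1,t_1,s_2,t_2$, one vertex for each gate, and three vertices $p_g,p'_g,q_g$ for each OR gate $g$. Its arc set is $\bar A_1\cup\bar A_2$, defined as follows.

- $\bar A_1$ has an arc from $s_1$ to the output and to every input. It also has an arc from each AND gate to each of its children.
- For an OR gate $g$ with children $g_1,g_2$:
  - the arcs $p_g\to g$ and $p'_g\to q_g$ are *shared*, that is, they lie in both sets;
  - $\bar A_1$ has the arcs $s_1\to p_g$, $s_1\to p'_g$, $p_g\to g_1$ and $q_g\to g_2$;
  - $\bar A_2$ has the arcs $s_2\to p_g$, $s_2\to p'_g$, $g\to q_g$ and $p'_g\to t_2$.
- $\bar A_i$ has a balanced binary in-tree with new inner vertices, and an arc from its root to $t_i$. The leaves are the gates for $i=1$ and the vertices $q_g$ for $i=2$.
- $\bar A_i$ has $M^{r+4}$ parallel arcs from $s_i$ to $t_i$.

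Thus $m=\Theta(M^{r+4})$. Each arc of $\bar A_i$ lies on an $s_i,t_i$-path within $\bar A_i$. We obtain $f$ by sending one unit of commodity $i$ along such a path for every arc of $\bar A_i$.

*Costs.* The network has a topological numbering $\rho$. List the origins, then all $p_g$ and $p'_g$, then the gates from the output downwards with $q_g$ directly after $g$, then the inner tree vertices, and finally the destinations.

If we contract the shared arcs and reverse the arcs of $\bar A_2\setminus\bar A_1$, the result is again acyclic. A suitable order is: $s_1$, $t_2$, the inner vertices of the second tree, the pairs $\{p'_g,q_g\}$, the gates (with their $p_g$) from the output downwards, the inner vertices of the first tree, $t_1$, $s_2$. Let $\psi$ be this numbering.

Put $\beta_1=4\rho$ and $\beta_2=4\rho-2\psi$. Let $e_a=1$ on the arc from $s_1$ to the output, $e_a=-1$ on the two arcs from the roots to the destinations, and $e_a=0$ elsewhere. Define
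$$c_a=\Delta_a\beta_i+e_a\qquad(a\in\bar A_i).$$
This is consistent on shared arcs. If $a$ lies only in $\bar A_i$ and $j\ne i$, then $\Delta_a\beta_j\le\Delta_a\beta_i-2\le c_a-1$.

*Latencies.* Let $\tau^0_a=2\Delta_a\rho-e_a$, so that $0<\tau_a^0\le c_a$. Set
$$\ell_a(z)=c_a-\tau^0_a+\tau^0_a z/f_a.$$
Then $\ell_a(f_a)=c_a$, and the marginal cost tolls are $\tau^0$. They induce $f$, by Proposition 1 with labels $\beta_i+2\rho$. Hence $f$ is optimal.

By Proposition 1, any $f$-inducing tolls have the form
$$\tau_a=\Delta_a y_i-e_a\qquad(a\in\bar A_i,\ i=1,2) \tag{2}$$
with $y_i(s_i)=0$. Conversely, suppose that $\tau\ge0$ satisfies (2) with $\{0,1\}$-valued functions $y_1,y_2$. Then the labels $\beta_i+y_i$ show that $\tau$ induces $f$.

*Yes case.* Let $C$ be a certificate with $|C|\le M^3$. Set $y_1=1$ on $C$. For each OR gate $g\in C$, set $y_1(p_g)=1$ if $g_1\in C$, and set $y_1(q_g)=y_2(q_g)=y_2(g)=1$ otherwise. On an inner vertex of tree $i$, let $y_i$ be the maximum over the leaves below it. All other values are $0$.

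Formula (2) then agrees on shared arcs and gives nonnegative tolls. Apart from the two root arcs, each tolled arc enters a vertex where $y_1$ or $y_2$ equals $1$. There are $O(|C|\log m)$ such vertices, each of bounded in-degree. So $O(M^3\log M)$ tolls suffice.

*No case.* Suppose that fewer than $M^r$ arcs are tolled. Then some arc from $s_i$ to $t_i$ is untolled, so $y_i(t_i)=0$. By (2), $y_i$ is nondecreasing along all arcs of $\bar A_i$ with $e_a=0$, and $y_1\ge1$ at the output. At an AND gate, $y_1$ is at most its value at each child. At an OR gate $g$,
$$\tau_{p_gg}\le y_2(g)\le y_2(q_g)\le\tau_{p'_gq_g}\le y_1(q_g)\le y_1(g_2).$$
Here we used $y_2(p_g)\ge0$, $y_2(p'_g)\le y_2(t_2)=0$ and $y_1(p'_g)\ge0$. It follows that
$$y_1(g)=y_1(p_g)+\tau_{p_gg}\le y_1(g_1)+y_1(g_2).$$

So the gates with $y_1>0$ form a certificate, which must contain at least $M^r$ inputs. The arcs from $s_1$ to these inputs are all tolled, a contradiction.

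For large $M$ the gap exceeds $m^{1-8/(r+4)}$. Choosing $r\ge8/\varepsilon$ completes the proof. □

## 4 Approximation Algorithm

We now approximate NCD on a digraph $(V,E)$ with $n$ vertices and $m$ arcs. We may assume that the costs are integers, that $n\le m$, and that $m$ exceeds a sufficiently large constant. Logarithms are binary. Put
$$\Lambda=\lceil\log 8m\rceil,\qquad Q=2^{\lceil\sqrt{\log m\log\log m}\,\rceil},\qquad \kappa=\Big\lceil\frac{\log m}{\log Q}\Big\rceil,\qquad \Xi=Q\Lambda^{\kappa}.$$
Then $\Lambda^6\le Q\le m\le Q^\kappa$ and $\Xi=2^{O(\sqrt{\log m\log\log m})}$.

**The Relaxation.** Fix a budget $b>0$ and a vector $x\in\mathbb Q^E_{\ge 0}$ with
$$\sum_a w_ax_a\le3b,\qquad x_a=0\ \text{ or }\ x_a\ge1/m\ \text{ for each }a, \tag{3}$$
where $\infty\cdot0=0$. The *volume* of an arc is $\nu_a=w_ax_a+b/m$, so $\nu(E)\le4b$.

An *$r$-local family* $\pi=(\pi_v)$ specifies a finitely supported joint distribution of the values $\pi_v$ on every set of at most $r$ vertices. These distributions must be consistent under taking marginals. The family *respects* lengths $\sigma$ on an arc set if each arc $a=uv$ of the set satisfies
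$$\Pr[\pi_v-\pi_u>\sigma_a]\le x_a .$$
For such a family with $r\ge3$ we use three facts.

- (F1) Every $u,v$-path $P$ satisfies $\Pr[\pi_v-\pi_u>\sigma(P)]\le x(P)$. This follows by induction, using three vertices at a time.
- (F2) For $p:V\to\mathbb Q$, the family $\pi-p$ respects the reduced lengths $\sigma_a-\Delta_ap$.
- (F3) Let $\sigma\ge0$, let $o$ be a vertex, and let $\psi$ be nondecreasing and 1-Lipschitz. Then $(\psi(\pi_v-\pi_o))_v$ is $(r-1)$-local and respects $\sigma$.

All families below are given explicitly and have polynomial size. All constructions take polynomial time.

**Separating Two Sets.** We need region growing in the following form.

**Lemma 2.** *Let $E'\subseteq E$ and $C\subseteq V$. For each $o\in C$ let $R_0(o)\subseteq R_1(o)\subseteq\cdots$ be vertex sets containing $o$. We can find triples $(o,r,E^*)$, called regions, with $o\in C$, $0\le r<\Lambda$ and $E^*\subseteq E'$, such that:*

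*(a) the sets $E^*$ have total volume at most $2\nu(E')$;*

*(b) for every walk in $E'$ that has an arc and meets $C$, there is a region such that the walk meets $R_r(o)$ and all its arcs incident to $R_{r+1}(o)$ lie in $E^*$.*

*Proof.* Initially all arcs of $E'$ are active. While some $o\in C$ is incident to an active arc, let $E_r$ be the set of active arcs incident to $R_r(o)$. Since $\nu(E_0)\ge b/m$ and $\nu(E)\le4b$, some $r<\Lambda$ has $\nu(E_{r+1})\le2\nu(E_r)$. Record $(o,r,E_{r+1})$ and deactivate $E_r$.

The deactivated sets are disjoint, which gives (a). For (b), take the first step that deactivates an arc of the walk. □

The next lemma is the core of the algorithm. Its proof restricts attention to a thin layer between $S$ and $T$ and covers this layer by regions. The recursive problems cost $Q$ times more per unit of volume, but the layer holds only about a $1/Q$ fraction of the volume.

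**Lemma 3.** *Let a 3-local family $\pi$ respect integer lengths $\sigma\ge0$ on $E'$. Let $S,T\subseteq V$, $D>0$ and $0<\eta\le1$ satisfy*
$$\Pr[\pi_t-\pi_s>D]\ge\eta\qquad\text{for all }s\in S,\ t\in T.$$
*Let $0\le B\le D/2$, and suppose that $\eta D\le Q^j/m$ for an integer $0\le j\le3\kappa$. Then we can delete arcs of weight at most*
$$\Lambda^{5j}\,\frac{D+1+QB}{\eta D}\,\nu(E')$$
*so that every remaining $S,T$-path in $E'$ is longer than $B$.*

*Proof.* We use induction on $j$. For $j=0$, delete all arcs with $x_a>0$. Their weight is at most $m\nu(E')\le\nu(E')/(\eta D)$. By (F1), every remaining $S,T$-path is longer than $D$.

For $j\ge1$ we proceed in rounds, as long as the current distance $L$ from $S$ to $T$ is at most $B$. Let $p(v)=\min\{\operatorname{dist}(S,v),L\}$, $\sigma'_a=\sigma_a-\Delta_ap$ and $\pi'=\pi-p$. The lengths $\sigma'$ are nonnegative integers, and $\pi'$ respects them. Moreover, $\Pr[\pi'_t-\pi'_s>D/2]\ge\eta$ for all $s\in S$ and $t\in T$.

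The round will destroy all $S,T$-paths of $\sigma'$-length at most $B'=D/(2Q)$. During the round we ignore arcs with $\sigma'_a>B'$.

*Choosing a layer.* Define
$$d(u,v)=\frac1{\eta D}\int_0^D\min\{\eta,\ \Pr[\pi'_v-\pi'_u>z]\}\,dz .$$
The integral equals the maximum of $\mathbb E\big[Z\cdot\min\{D,(\pi'_v-\pi'_u)^+\}\big]$ over random variables $0\le Z\le1$ with $\mathbb EZ\le\eta$. Applying this description to the joint distribution of three vertices shows that $d$ satisfies the directed triangle inequality.

Let $\phi(v)=\min_{s\in S}d(s,v)$. Then $\phi=0$ on $S$, $\phi\ge1/2$ on $T$, and $\phi(v)\le\phi(u)+d(u,v)$ for all $u,v$.

Put $\omega=\Lambda^3/Q<1/4$. Every arc $a=uv$ has $d(u,v)\le\sigma'_a/D+x_a/\eta\le\omega+x_a/\eta$. For $\lambda\in[0,1/4]$, let
$$E_\lambda=\{uv:\ \phi(u)\le\lambda+\omega,\ \phi(v)>\lambda\}.$$
For uniformly random $\lambda$, an arc $a$ lies in $E_\lambda$ with probability at most $12\max\{\omega,x_a/\eta\}$.

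Delete the arcs of $E_\lambda$ with $x_a>\eta\omega$, and let $E''$ be the rest of $E_\lambda$. By Markov's inequality, for some $\lambda$ the deleted weight is at most $36\nu(E')/\eta$ and $\nu(E'')\le36\omega\nu(E')$. We find such a $\lambda$ by trying the $O(m)$ different sets $E_\lambda$.

Put $C=\{v:\phi(v)\le\lambda\}$. Every remaining $S,T$-path has a subpath in $E''$ from $C$ to a vertex with $\phi>\lambda+\omega$. Call such subpaths *crossing*.

*Cutting the crossing paths.* For $0\le i<\log Q$, let $D_i=2^iD/Q$ and $\eta_i=2^{-i}\eta$. For $o\in C$, put
$$R_r(o)=\{v:\ \Pr[\pi'_v-\pi'_o>rD_i]\le r\eta_i\ \text{ for all }i\}.$$
Let $1\le r\le\Lambda$ and $v\in R_r(o)$. Splitting the integral at the points $rD_i$ gives
$$d(o,v)\le(r+r^2\log Q)/Q\le\omega .$$
Hence no crossing path ends in $R_\Lambda(o)$.

Apply Lemma 2 to $E''$ and $C$. For a region $(o,r,E^*)$, let
$$T_i=\{v:\ \Pr[\pi'_v-\pi'_o>(r+1)D_i]>(r+1)\eta_i\}.$$
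These sets cover the complement of $R_{r+1}(o)$. For $u\in R_r(o)$ and $v\in T_i$, the joint distribution on $\{o,u,v\}$ gives $\Pr[\pi'_v-\pi'_u>D_i]\ge\eta_i$. Also $\eta_iD_i=\eta D/Q$ and $B'\le D_i/2$. For each region and each $i$, we may therefore apply the induction hypothesis to $E^*$, $R_r(o)$ and $T_i$, with parameters $D_i,\eta_i,B'$.

Consider a remaining crossing path and its region from Lemma 2(b). The path visits $R_r(o)$ and later leaves $R_{r+1}(o)$. From that visit up to its first exit it runs in $E^*$, and it exits to some $T_i$. So its $\sigma'$-length exceeds $B'$, as required.

*Cost.* The recursive calls of a round have total volume at most $72\Lambda\omega\,\nu(E')$. Since $D_i+QB'\le D$, they cost at most $\Lambda^{5(j-1)}Q(D+1)/(\eta D)$ per unit of volume. A round therefore costs
$$O(\Lambda^4)\,\Lambda^{5(j-1)}\,\frac{D+1}{\eta D}\,\nu(E').$$

The $\sigma'$-length of an $S,T$-path is its $\sigma$-length minus $L$. By integrality, a round increases $L$ by at least $\max\{1,B'\}\ge(D+1)/(3Q)$. So there are at most $1+3QB/(D+1)$ rounds, and the claimed bound follows.

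*Running time.* There are at most $2Q$ rounds, so the direct recursive calls have total volume $O(\Lambda^4)\nu(E')$. Each call has volume at least $b/m$. The entire recursion thus makes at most $m\Lambda^{O(\kappa)}=m^{1+o(1)}$ calls. □

**Lemma 4.** *Let a 4-local family $g$ with $|g_v|\le D$ respect rational lengths $\sigma\ge0$ on $E'$. Put $\phi(v)=\mathbb Eg_v$, and let $D/m\le\theta\le D$. We can delete arcs of weight $(D/\theta)^2\,\Xi^{O(1)}\nu(E')$ so that every remaining $u,v$-walk in $E'$ of length at most $\theta/16$ satisfies:*

*(i) $\phi(v)-\phi(u)\le\theta$;*

*(ii) if $\phi(v)-\phi(u)\ge-2\theta$, then $\mathbb E|g_u-g_v|\le14\Lambda\theta$.*

*Proof.* Call walks of length at most $\theta/16$ *short*.

(i) This part needs only 3-locality and a polynomial bound on $D/\theta$. Scale so that $\theta=16n$, and round all lengths up. A short walk then contains a path with the same ends and rounded length at most $2n$.

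For each multiple $\lambda$ of $\theta/2$, put $S=\{\phi\le\lambda\}$ and $T=\{\phi\ge\lambda+\theta/2\}$. Both sets are nonempty for only $O(D/\theta)$ values of $\lambda$. A walk violating (i) joins one of these pairs of sets.

For $s\in S$ and $t\in T$ we have $\mathbb E[g_t-g_s]\ge\theta/2$ and $g_t-g_s\le2D$. Hence $\Pr[g_t-g_s>4n]\ge\theta/(8D)$. Apply Lemma 3 to each pair of sets, with $4n$ in place of $D$, $\eta=\theta/(8D)$, $B=2n$ and $j=3\kappa$.

(ii) For an integer $i$, let $E_i$ consist of the arcs whose two ends have $\phi$-values in $[i\theta,(i+5)\theta)$. Each arc lies in at most five of these sets. By (i), a short walk with $\phi(v)-\phi(u)\ge-2\theta$ has all its values in $[\phi(u)-3\theta,\phi(u)+\theta]$. So it lies in some $E_i$.

Let $d(u,v)=\mathbb E|g_u-g_v|$. Apply Lemma 2 to each $E_i$, with $C=V$ and $R_r(o)=\{v:d(o,v)\le7r\theta\}$. In each region, enforce (i) on $E^*$ for the two 3-local families $(g_v-g_o)^+$ and $-(g_o-g_v)^+$, which are bounded by $2D$. Their means $q^+$ and $q^-$ satisfy
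$$d(o,\cdot)=2q^+-\phi+\phi(o)=\phi-\phi(o)-2q^- .$$
Along a remaining short walk in $E^*$, each of $q^+,q^-$ rises by at most $\theta$, and $\phi$ changes by at most $5\theta$. So $d(o,\cdot)$ changes by at most $7\theta$ in either direction.

Now take a remaining short walk in $E_i$ and its region. Start at one of its vertices in $R_r(o)$ and extend one arc at a time, forwards and backwards. By Lemma 2(b) and the last bound, we never leave $R_{r+1}(o)$. Thus $d(u,v)\le14\Lambda\theta$. □

**Removing Negative Cycles.** We first increase the minimum cycle mean by a small amount, and then iterate.

**Lemma 5.** *Let $\sigma\ge0$ and $x\le1/2$ on $E'$. Let a 5-local family $\pi$ with $|\pi_u-\pi_v|<m^6$ respect the lengths $\sigma_a-1$ on $E'$. We can delete arcs of weight $\Xi^{O(1)}\nu(E')$ so that every remaining cycle in $E'$ has mean $\sigma$-length greater than $1/\Gamma$, where $\Gamma=\Xi^{O(1)}$.*

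*Proof.* Put $I=12\kappa+1$. For $0\le i\le I$, define
$$K_i=\Lambda^{3i+3},\qquad\Gamma_i=2^{i+4}QK_I,\qquad d_i(u,v)=\mathbb E\min\{1,|\pi_u-\pi_v|/Q^i\}.$$
Each $d_i$ is a pseudometric. We establish the following property for $i=0,\dots,I$.

> $(\mathrm P_i)$ Every remaining walk with $Q^i$ arcs and length at most $Q^i/\Gamma_i$ contains two vertices at $d_i$-distance at least $1/K_i$.

An arc $uv$ of length at most $1/2$ has $\pi_u-\pi_v\ge1/2$ with probability at least $1/2$. This gives $(\mathrm P_0)$.

For $i\ge1$, apply Lemma 2 with $C=V$ and $R_r(o)=\{v:d_i(o,v)\le r/K_i\}$. In each region, let $g_v$ be $\pi_v-\pi_o$ truncated to $[-Q^i,Q^i]$. Apply Lemma 4 to $g$ on $E^*$ with
$$D=Q^i,\qquad\theta=\frac{Q^{i-1}}{30\Lambda K_{i-1}}.$$
Since $D/\theta\le QK_I=\Xi^{O(1)}$, the total cost is $\Xi^{O(1)}\nu(E')$.

Suppose that a walk violates $(\mathrm P_i)$. Its $d_i$-diameter is less than $1/K_i$. So it lies in the set $E^*$ of some region, and all its vertices satisfy $d_i(o,v)\le\Lambda/K_i$. Its length is at most $\theta/16$. At each of its vertices, truncation occurs with probability at most $\Lambda/K_i$, and $\phi(v)=\mathbb Eg_v$ satisfies
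$$|\phi(v)|\le Q^i\Lambda/K_i. \tag{4}$$

Split the walk into $Q$ pieces of $Q^{i-1}$ arcs each. At least half of them have length at most $Q^{i-1}/\Gamma_{i-1}$. By $(\mathrm P_{i-1})$, each such piece contains a vertex $u$ followed later by a vertex $v$ with
$$\mathbb E|g_u-g_v|\ge Q^{i-1}\Big(\frac1{K_{i-1}}-\frac{2\Lambda}{K_i}\Big)\ge15\Lambda\theta .$$
By Lemma 4(ii), $\phi$ drops by more than $2\theta$ from $u$ to $v$. By Lemma 4(i), it rises by at most $\theta$ between consecutive such pairs. The total drop therefore exceeds
$$\frac{Q\theta}{2}=\frac{Q^i}{60\Lambda K_{i-1}}>\frac{2Q^i\Lambda}{K_i}.$$
This contradicts (4) and proves $(\mathrm P_i)$.

Finally, $Q^I/K_I\ge Q^{6\kappa}\ge m^6$, so all $d_I$-distances are less than $1/K_I$. Hence no walk as in $(\mathrm P_I)$ remains. A cycle of mean length at most $1/\Gamma_I$ would yield such a walk, by winding around it and averaging over the starting point. Take $\Gamma=\Gamma_I$. □

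**Lemma 6.** *Let $x\le1/2$ on $E'$. Let a 5-local family $\pi$ with values in $[0,m^4]$ respect integer costs $\hat c\ge-m^3$ on $E'$. We can delete arcs of weight $\Xi^{O(1)}\nu(E')$ so that no cycle of negative $\hat c$-cost remains in $E'$.*

*Proof.* While a negative cycle remains, let $-\lambda$ be the minimum cycle mean. Then $1/n\le\lambda\le m^3$. A shortest-path computation gives $p:V\to[-m^4,0]$ with
$$\sigma_a:=(\hat c_a+\lambda-\Delta_ap)/\lambda\ge0 .$$
The family $(\pi-p)/\lambda$ respects $\sigma-1$, and its values differ by at most $2m^5<m^6$. After an application of Lemma 5, every cycle has mean $\hat c$-cost greater than $-\lambda(1-1/\Gamma)$. So $O(\Gamma\log m)$ applications suffice. □

**Arbitrary Costs.** Applying Lemma 6 to all arcs at every cost scale would make the ratio depend on the bit length of the costs. We avoid this by charging each arc at only $O(\log n)$ scales.

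**Lemma 7.** *Given $b$ and $x$ satisfying (3), we can find in polynomial time one of the following:*

- *a solution of NCD of weight $\Xi^{O(1)}b$;*
- *a linear inequality that $x$ violates and that holds for all $x'\ge\mathbf 1_F$, for every solution $F$.*

*Proof.* First delete all arcs with $x_a>0.01$, at cost at most $300b$. We then run stages $t=0,1,\dots$ with
$$\lambda_t=m^{-t}\max\{1,\max_a|c_a|\}.$$
At the start of stage $t$, every cycle of the current graph will have mean cost at least $-\lambda_t$. We stop when $\lambda_t<1/n$, since then no negative cycle is left. A stage has five steps.

*Step 1: discard long arcs.* Compute $p$ such that $c'_a:=c_a-\Delta_ap\ge-\lambda_t$ for all current arcs. An arc with $c'_a>n\lambda_t$ lies on no negative simple cycle of the current graph. We discard such arcs without adding them to the solution.

*Step 2: reduce diameters.* We ensure that inside each strong component $U$, all distances for the lengths $x$ are at most $0.01$.

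Suppose that the distance from $u$ to $v$ is larger. The out-ball of $u$ and the in-ball of $v$ of radius $0.005$ are then disjoint. By symmetry, assume that the out-ball has at most $|U|/2$ vertices.

Let $W(\rho)$ be the weight of the arcs of $U$ that leave the out-ball of radius $\rho$. The quantity $b/m+\int_0^\rho W$ is at most the volume of the arcs incident to this ball, and hence at most $4b$. Its logarithmic derivative is therefore $O(\log m)$ at some $\rho\le0.005$. Delete the arcs leaving that ball, charge the arcs incident to it, and repeat.

The component of each vertex in the ball at least halves in size. So Step 2 costs $O(b\log^2m)$ over all stages together.

*Step 3: solve the relaxation.* Put $\hat c_a=\lceil m^3c'_a/\lambda_t\rceil\ge-m^3$. For each strong component $U$, seek a 5-local family $\pi$ with values in $\{0,\dots,m^4\}$ that respects $\hat c$ on the arcs of $U$. This is a linear program of polynomial size, in which $x$ occurs only on the right-hand side.

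The program is feasible whenever $x\ge\mathbf 1_F$ for a solution $F$. Indeed, deleting $F$ leaves no cycle of negative $\hat c$-cost, so shortest-path labels give a deterministic family. If the program is infeasible, Farkas' lemma thus gives the required inequality, and we stop.

*Step 4: set aside a core.* Write $u\sim v$ if $\pi_v-\pi_u$ lies in some fixed interval of length $4n$ with probability at least $0.98$. If some $o\in U$ is related to more than half of $U$, choose such an $o$ and put
$$Z=\{v\in U:\ o\sim u\sim v\text{ for some }u\in U\}.$$
Otherwise put $Z=\emptyset$. For each $v\in Z$ we can compute a number $z_v$ with
$$\Pr[\,|\pi_v-\pi_o-z_v|\le4n\,]\ge0.96. \tag{5}$$
Let $Y=U\setminus Z$, and let $E_Y$ be the set of arcs with both ends in $Y$. Apply Lemma 6 to $E_Y$.

*Step 5: treat cycles through the core.* An *excursion* is a walk $P$ from some $u\in Z$ to some $v\in Z$ that has at least one arc and whose inner vertices lie in $Y$. Its *value* is $\hat c(P)+z_u-z_v$. If there is no excursion, we skip this step.

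Since $E_Y$ now has no negative cycle, we can compute the minimum value $-L$, and $L=O(m^4)$. By (5), an excursion consisting of one arc has value at least $-8n$.

Suppose that $L>100n$. For $y\in Y$, let $h_y$ be the minimum of $z_u+\hat c(P)$ over all walks $P$ from some $u\in Z$ to $y$ whose other vertices lie in $Y$. We ignore vertices with no such walk. The lengths $\sigma_a=\hat c_a-\Delta_ah$ on $E_Y$ are nonnegative. They are respected by the family $g$ obtained by truncating $\pi_y-\pi_o-h_y$ to $[0,L]$. Apply Lemma 4 with $D=L$ and $\theta=L/2$.

We claim that no excursion of value at most $-31L/32$ remains. Such an excursion has a first arc $uy$, a middle part $P'$ in $E_Y$, and a last arc $y'v$. The three numbers
$$z_u+\hat c_{uy}-h_y,\qquad\sigma(P'),\qquad h_{y'}+\hat c_{y'v}-z_v+L$$
are nonnegative and sum to at most $L/32$. By (5) and $x\le0.01$, each of the events
$$g_y\le L/32+4n,\qquad g_{y'}\ge L-L/32-4n$$
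has probability at least $0.95$. Hence $\mathbb Eg_y<L/4$ and $\mathbb Eg_{y'}>3L/4$. This contradicts Lemma 4(i) for $P'$ and proves the claim.

After $O(\log m)$ repetitions, every excursion has value at least $-100n$. A cycle in $U$ either lies in $Y$ or splits into excursions, so its mean $\hat c$-cost is at least $-100n$. Its mean $c$-cost is thus at least $-(100n+1)\lambda_t/m^3\ge-\lambda_{t+1}$. This completes the stage.

*Total cost.* Steps 4 and 5 cost $\Xi^{O(1)}\nu(E_Y)$. We show that each vertex belongs to a set $Y$ in only $O(\log n)$ stages.

Let $U'\subseteq U$ be a strong component after Step 2 of stage $t+5$. Any $u,v\in U'$ are joined in $U'$ by a $u,v$-path $P$ and a $v,u$-path $P'$, each of $x$-length at most $0.01$. By Step 1 of that stage, $c(P)+c(P')\le2n^2\lambda_t/m^5$. For the rounded costs of stage $t$, this gives $\hat c(P)+\hat c(P')\le4n$. By (F1), the family of stage $t$ satisfies
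$$-\hat c(P')\le\pi_v-\pi_u\le\hat c(P)$$
with probability at least $0.98$. So $u\sim v$.

If $|U'|>|U|/2$, the vertex $o$ therefore exists and is related to some vertex of $U'$. Then $U'\subseteq Z$. Consequently, the component of every vertex in $Y$ at least halves within five stages.

The total cost is thus $\Xi^{O(1)}b$. The number of stages is polynomial in the input length. □

**Theorem 2.** *NCD has a deterministic polynomial-time $2^{O(\sqrt{\log m\log\log m})}$-approximation algorithm.*

*Proof.* If deleting all arcs of weight zero suffices, we are done. Otherwise let $F^*$ be an optimal solution. Try all values $b=2^iw_a$ with $0<w_a<\infty$ and $0\le i\le\lceil\log m\rceil$. One of them satisfies $w(F^*)\le b\le2w(F^*)$.

Fix $x_a=0$ whenever $w_a>b$, and run the ellipsoid method [12] on the other coordinates. Start from a ball containing the cube in which these coordinates lie in $[0,2]$. If the current point violates $x_a\ge1/m$ or $\sum_aw_ax_a\le3b$, cut with that constraint. Otherwise call Lemma 7.

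For the right value of $b$, no cut removes a point of the box
$$1/m\le x_a-\mathbf 1_{F^*}(a)\le2/m\qquad(w_a\le b).$$
This box has volume at least $m^{-m}$. So within polynomially many iterations Lemma 7 returns a solution of weight $\Xi^{O(1)}b$. We stop every run after that many iterations and output the lightest solution found. □

**Corollary 1.** *The following problems have deterministic polynomial-time $2^{O(\sqrt{\log m\log\log m})}$-approximation algorithms:*

1. *MSPR and MTB for homogeneous players with a common origin;*
2. *the minimum $L$-length bounded $s,t$-cut problem in digraphs with nonnegative rational lengths and capacities.*

*Proof.* The first claim follows from Theorem 2 and Proposition 2. For the second, scale the lengths and $L$ to integers. Use the lengths as costs and the capacities as weights, and add an arc from $t$ to $s$ of cost $-(L+1)$ and infinite weight. The negative cycles then correspond exactly to the $s,t$-paths of length at most $L$. □
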